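# NEWTON-LIKE METHODS WITH HÖLDER CONTINUOUS DERIVATIVES NEAR AND AT THE SOLVABILITY THRESHOLD, WITH ERROR ANALYSIS

Claude

*Autonomous unpublished manuscript*

We study operator equations in Banach spaces whose derivative is Hölder continuous with exponent $0<p<1$. For the usual Newton-like iteration with exact derivatives, first updated at step $m$, we find the best convergence constant asymptotically as $m\to\infty$. We then show that a shifted iteration converges under the solvability condition alone, with arbitrary bounded approximations to the derivative.

With $N$ values of the operator and $J\le N$ values of its derivative, the shifted iteration attains the error $[N(J+1)^p]^{-(1+p+\dots+p^J)}$ up to a power of $\log N$. Apart from that power, no deterministic method does better over all Banach spaces, provided that $J=N$ or that the Hölder constant exceeds an absolute multiple of the centre-Hölder constant.

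## INTRODUCTION

Let $F$ map part of a real Banach space $E$ into a real Banach space $\hat E$. A common way of solving

$$F(x)=0 \tag{1}$$

is the iteration

$$x_{n+1}=x_n-L_{e_n}^{-1}F(x_n),\qquad e_0=0,\quad e_n\in\{e_{n-1},n\}. \tag{2}$$

Here $L_n$ approximates $F'(x_n)$, and the *schedule* $e=\{e_n\}$ says when the operator is updated. Argyros [2], following Dennis [9], studied (2) for Hölder continuous $F'$. His theorems combine a solvability condition at $x_0$ with restrictions on $\|L_n-F'(x_n)\|$. In his Theorem 2 these include $3\|L_0^{-1}\|\,\|L_0-F'(x_0)\|<1$.

Suppose that $L_0=F'(x_0)$, that $\alpha$ bounds the first step, and that $c$ is the Hölder constant of $L_0^{-1}F'$. The solvability condition, which goes back to Vertgeim [17], is then

$$c\alpha^p\le\xi_p:=\Big(\frac p{1+p}\Big)^p. \tag{3}$$

It suffices for the fixed slope iteration $e_n\equiv0$; see Dubin [10] for general $L_0$. When equality holds in (3), that iteration has worst-case error of order $1/N$ after $N$ steps. The criteria for Newton's method in [1], [4], [7], [8] are stricter than (3) when stated with the single constant $c$, and the gap is called the "terra incognita". Later criteria for Newton-like and frozen methods are given in [3] and [5].

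We prove three results.

1. Iteration (2) with exact derivatives and infinitely many updates can cycle under (3). If its first update is at step $m$, its best convergence constant lies below $\xi_p$ by an amount asymptotic to an explicit multiple of $(\log m/m)^2$ (Proposition 1 and Theorem 1).
2. A shifted form of (2) converges under the solvability condition itself, equality included. It needs only $\|L_0^{-1}F'(x_0)-I\|<1$, and the later errors in the derivative need not be small (Theorem 2).
3. The shifted iteration has the error bound stated in the abstract, with matching lower bounds under the restrictions stated there (Theorem 3). Up to logarithms, one new derivative improves $N^{-1}$ to $N^{-1-p}$, and $N$ derivatives improve it to $N^{-(1+p)/(1-p)}$.

We have not found these results in the literature. We do not determine the best constant for Newton's method itself.

The shift combines the proximal step [16] with anchoring at $x_0$ [11]. Solving proximal equations by Newton steps is the idea of Monteiro and Svaiter [14]. The closest method known to us is the Halpern–Newton scheme of Chen et al. [6], improved by Jiang and Yoon [12]. Those papers bound residuals of monotone problems with Lipschitz derivatives in Euclidean spaces. Lower bounds for reused Hessians in convex minimisation appear in [18]. Our lower bounds use the resisting oracle technique of Nemirovsky and Yudin [15].

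## 1 PRELIMINARIES

Throughout, $0<p<1$, $\bar U(x,r)$ is a closed ball, and $\psi(t)=t_+^{1+p}/(1+p)$, where $t_+=\max(t,0)$.

**DEFINITION 1.** Let $F$ be Fréchet-differentiable on a neighbourhood of a convex set $D\ni x_0$, and let $L_0\in L(E,\hat E)$ be invertible. The problem is *admissible* with constants $\alpha>0$, $0\le\delta<1$, $0<c_0\le c$ if, for $x,y\in D$,

$$\|L_0^{-1}F(x_0)\|\le\alpha,\qquad \|L_0^{-1}F'(x)-I\|\le\delta+c_0\|x-x_0\|^p,$$

$$\|L_0^{-1}(F'(x)-F'(y))\|\le c\|x-y\|^p,$$

if

$$c_0\alpha^p\le(1-\delta)^{1+p}\xi_p, \tag{4}$$

and if $\bar U(x_0,t^*)\subset D$, where $t^*$ is the least zero of $f(t)=\alpha-(1-\delta)t+c_0\psi(t)$.

Condition (4) says exactly that $f$ has a zero. It is the affine invariant, centred form of the third hypothesis of [2, Theorem 1]. It cannot be weakened: if it fails, the scalar function $F=-f$, with $x_0=0$ and $L_0=1$, satisfies the three norm inequalities and has no zero.

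From now on we replace $F$ by $x\mapsto L_0^{-1}F(x_0+t^*x)/((1-\delta)t^*)$. Put

$$b=\frac1{1-\delta},\quad h=bc_0(t^*)^p\in(0,1],\quad \mu=1-h,\quad \kappa=\frac c{c_0},\quad \eta=1-\frac h{1+p},$$

and $\phi(t)=\eta-t+h\psi(t)$. Then $x_0=0$, $L_0=bI$, the least zero of $\phi$ is $1$, and

$$\|F(0)\|\le\eta,\qquad \|F'(x)-bI\|\le b+\phi'(\|x\|),\qquad \|F'(x)-F'(y)\|\le\kappa h\|x-y\|^p. \tag{5}$$

Distances in the original variables are recovered on multiplying by $t^*$. Equality in (4) means $\mu=0$.

For $0\le u\le1$ let $g(u)=\phi(1-u)$. This function is increasing and strictly convex, $g(0)=0$, and $g'(u)=1-h(1-u)^p$. Hence

$$\mu+hpu\le g'(u)\le\mu+hu,\qquad \mu u+\tfrac12hpu^2\le g(u)\le\mu u+\tfrac12hu^2. \tag{6}$$

In particular, for $u>0$,

$$g(u)\ge\tfrac12pu^2,\qquad \tfrac12pu\,g'(u)\le g(u)<u\,g'(u). \tag{7}$$

**LEMMA 1.** *Let the problem be admissible, let $\|x\|\le r\le1$ and $\|y\|\le r'\le1$, and let $\omega\ge0$.*

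*(a) $\|bx-F(x)\|\le br+\phi(r)$.*

*(b) We have*

$$\|F(x)-F(y)+\omega(x-y)\|\ge\Big[\omega-\int_0^1\phi'((1-\tau)r+\tau r')\,d\tau\Big]\|x-y\|.$$

*If $\omega>\phi'(r)$, then $\|(F'(x)+\omega I)^{-1}\|\le1/(\omega-\phi'(r))$.*

*(c) $F$ has exactly one zero $x^*$ in $\bar U(0,1)$. The fixed slope iterates remain in this ball and satisfy $\|x_n-x^*\|\le u_n$, where $u_0=1$ and $u_{n+1}=u_n-g(u_n)/b$.*

PROOF: Parts (a) and (b) follow by integrating the middle inequality of (5) along segments, and from the Banach lemma.

For (c) we use Kantorovich's majorant theorem [13, Ch. XVIII, §2], restated in [10]. Suppose that $\|T(0)\|\le\Psi(0)$, that $\|T'(x)\|\le\Psi'(t)$ for $\|x\|\le t\le1$, and that $1$ is the only fixed point of $\Psi$ in $[0,1]$. Then $T$ has exactly one fixed point $x^*$ in $\bar U(0,1)$, the iterates $T^n(0)$ stay in this ball, and $\|T^n(0)-x^*\|\le1-\Psi^n(0)$. Take $T=I-F/b$ and $\Psi(t)=t+\phi(t)/b$. ∎

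For $\nu>0$ define $\rho=\rho(\nu)\in(0,\frac12)$ and $\sigma=\sigma(\nu)$ by

$$g(\rho)+\nu\rho=\nu/2,\qquad \sigma=g'(\rho)+\nu.$$

By (6) and (7),

$$\rho\le\sqrt{\nu/p},\qquad \sigma\ge\frac\nu{2\rho}\ge\frac12\sqrt{p\nu},\qquad\sigma\ge\mu. \tag{8}$$

**LEMMA 2.** *If the problem is admissible, $\|x\|\le1$ and $\|F(x)+\nu x\|\le\nu/2$, then $\|x\|\le1-\rho$ and $\|x-x^*\|\le3\rho$.*

PROOF: Let $r=\|x\|$. Lemma 1(a) gives $(b+\nu)r\le br+\phi(r)+\nu/2$, that is, $g(1-r)+\nu(1-r)\ge\nu/2$. So $1-r\ge\rho$. Lemma 1(b), with the radii $1-\rho$ and $1$, now gives

$$\frac{3\nu}2\ge\|F(x)+\nu(x-x^*)\|\ge\Big(\nu+\frac{g(\rho)}\rho\Big)\|x-x^*\|=\frac\nu{2\rho}\|x-x^*\|.\qquad∎$$

## 2 MAIN CONVERGENCE RESULTS

We first determine how far (2) can go without modification.

**DEFINITION 2.** Consider all operators $F$ defined on a whole Banach space, with $F'(x_0)$ invertible, $\|F'(x_0)^{-1}F(x_0)\|\le\alpha$, and $F'(x_0)^{-1}F'$ $p$-Hölder continuous with constant $c$. For a schedule $e$, let $\xi(e)$ be the supremum of the numbers $\xi$ such that (2), with $L_n=F'(x_n)$, is well defined and converges to a zero whenever $c\alpha^p\le\xi$.

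For admissible problems of this kind $b=\kappa=1$, and

$$c\alpha^p=h\eta^p=\xi_p(1-\mu)\Big(1+\frac\mu p\Big)^p=\xi_p\Big(1-\frac{1+p}{2p}\mu^2+O(\mu^3)\Big). \tag{9}$$

This is a strictly decreasing function of $\mu\in[0,1)$.

Apply (2) with exact derivatives to the scalar function $F_0=-\phi$. If $u=1-x_n$, the step lies in $[g(u),u)$, by (7). So the iterates increase to $1$ without reaching it.

**PROPOSITION 1.** *Suppose that, in the iteration for $F_0$, we have $e_n=n$ and $u=1-x_n$ satisfies*

$$2g'(u)\le h(pu/4)^p. \tag{10}$$

*Then there is a function $F$ on $\mathbb R$, admissible with the same constants, for which (2) falls into a cycle of period two. Consequently $\xi(e)<\xi_p$ for every schedule with infinitely many updates.*

PROOF: Put $a=x_n$, $d=g'(u)$ and $s=g(u)/d\ge pu/2$. Let $T$ be the symmetric tent function of height $2d$ supported on $[a,a+s]$. Its Hölder constant is at most $2d(2/s)^p\le h$. Define

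$$F(0)=-\eta,\qquad F'(x)=1-h\min(x_+,a)^p+T(x).$$

On each side of $a$, the function $F'$ has Hölder constant at most $h$. If $x<a<y$, then $F'(x)-d$ and $F'(y)-d$ both lie in $[0,h(y-x)^p]$. So the constant $h$ is valid on all of $\mathbb R$.

Since $F=F_0$ on $(-\infty,a]$, the iterates up to $x_n$ are unchanged. Also

$$F(a)=-ds,\qquad F(a+s)=ds,\qquad F'(a)=F'(a+s)=d.$$

The later iterates therefore alternate between $a+s$ and $a$, whatever the later schedule.

For $h=1$ we have $g'(u)\le u$, so (10) holds strictly at every sufficiently late update. By continuity it holds at such an update for some $h<1$. Now use (9). ∎

This example satisfies the hypotheses listed in [2, Theorem 1], with the numbers $d_n$ and $b$ of that paper taken as $F'(x_n)$ and $d$. That theorem is therefore incorrect if read literally. Its proof also assumes that a second majorant has a zero. We do not use it.

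**THEOREM 1.** *Let $m\ge1$ be the first positive index with $e_m=m$.*

*(a) Let the problem be admissible, let $\bar U(0,1+u_m)\subset D$, and suppose that $\|L_n-F'(x_n)\|\le\delta'$ at all updates $n\ge m$. If*

$$2\delta'+3\kappa h\,u_m^p<\mu,$$

*then (2) is well defined and converges at least linearly to $x^*$.*

*(b) As $m\to\infty$, uniformly in the rest of the schedule,*

$$\xi(e)=\xi_p\left[1-\frac{(1+p)(1-p)^2}{2p^3}\Big(\frac{\log m-\log\log m+O(1)}m\Big)^2\right].$$

PROOF: (a) Lemma 1(b) gives $\|F'(x^*)^{-1}\|\le1/\mu$. Let $x,y\in\bar U(x^*,r)\subset D$, where $2\delta'+3\kappa hr^p<\mu$, and let $\|L-F'(y)\|\le\delta'$. Then $\|L-F'(x^*)\|\le\delta'+\kappa hr^p$, so $L$ is invertible. From

$$x-L^{-1}F(x)-x^*=L^{-1}\int_0^1\big[L-F'(x^*+\tau(x-x^*))\big](x-x^*)\,d\tau$$

we obtain

$$\|x-L^{-1}F(x)-x^*\|\le\frac{\delta'+2\kappa hr^p}{\mu-\delta'-\kappa hr^p}\,\|x-x^*\|. \tag{11}$$

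The factor is less than $1$. Since $\|x_m-x^*\|\le u_m$ by Lemma 1(c), induction with $r=u_m$ proves (a).

(b) Here $b=\kappa=1$. By (6),

$$hu_n(1-u_n/2)\le u_{n+1}\le hu_n(1-pu_n/2),$$

so $p/2\le h/u_{n+1}-1/u_n\le1$. Multiplying by $h^n$ and summing gives

$$1+\frac p2\cdot\frac{1-h^m}\mu\le\frac{h^m}{u_m}\le1+\frac{1-h^m}\mu. \tag{12}$$

Fix a real number $\theta$ and take

$$\mu=\frac{1-p}{pm}(\log m-\log\log m+\theta).$$

Then $h^m\sim(\exp(-\theta)\log m/m)^{(1-p)/p}\to0$. By (12), for large $m$ the ratio $u_m/(\mu h^m)$ lies between $1/2$ and $3/p$. Hence $u_m=o(\mu)$, and $u_m^p/\mu$ lies between two positive multiples of $\exp(-(1-p)\theta)$. The multiples depend only on $p$.

For a sufficiently large fixed $\theta$, part (a) applies with $\delta'=0$ for all large $m$. For a sufficiently negative fixed $\theta$, we have $2g'(u_m)\le4\mu\le h(pu_m/4)^p$ for all large $m$. Since $1-x_m=u_m$ for $F_0$, Proposition 1 then applies. So $\xi(e)$ lies between the two corresponding values of (9), and (b) follows. ∎

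To cover all of (4) while updating freely, we must therefore change the iteration.

**DEFINITION 3.** The *shifted Newton-like iteration* starts from $x_0=0$ and $\nu_0=2$. At stage $k$ choose a bounded linear operator $A_k$, a bound $\delta_k\ge\|A_k-F'(x_k)\|$, and a number

$$\lambda_k\ge6\delta_k+(6\kappa\nu_k^p)^{1/(1+p)}. \tag{13}$$

Put $\sigma_k=\sigma(\nu_k)$, $\Lambda_k=\lambda_k+\sigma_k$ and $N_k=\lceil\log_2(4\Lambda_k/\sigma_k)\rceil$. From $z_0=x_k$ take $N_k$ steps

$$z_{i+1}=z_i-\big[A_k+(\nu_k+\lambda_k)I\big]^{-1}\big[F(z_i)+\nu_kz_i+\lambda_k(z_i-x_k)\big], \tag{14}$$

and set

$$x_{k+1}=z_{N_k},\qquad \nu_{k+1}=\nu_k\Big(1-\frac{\sigma_k}{6\Lambda_k}\Big).$$

In the original variables the shift is a multiple of $L_0$. Formally putting $\nu_k=\lambda_k=0$ turns (14) into (2).

**THEOREM 2.** *For every admissible problem the shifted iteration is well defined, and all its points lie in $\bar U(0,1)$. With $\varepsilon_k=\sqrt{\nu_k}$,*

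$$\frac1{\varepsilon_{k+1}}\ge\frac1{\varepsilon_k}+\frac{\sqrt p}{24(\lambda_k+\varepsilon_k)},\qquad \|x_{k+1}-x_k\|\le\frac{24}{\sqrt p}(\varepsilon_k-\varepsilon_{k+1}), \tag{15}$$

*and, for $k\ge1$,*

$$\|x_k-x^*\|\le\frac{3\varepsilon_k}{\sqrt p}\le\frac{72}p\Big(\sum_{j<k}\frac1{\lambda_j+\varepsilon_j}\Big)^{-1}. \tag{16}$$

*Thus $x_k\to x^*$ whenever $\sum_k1/(1+\lambda_k)=\infty$. In particular, any bounded sequence $\{A_k\}$ gives convergence with a sufficiently large constant $\lambda_k$.*

PROOF: We show by induction that

$$\|x_k\|\le1,\qquad\|F(x_k)+\nu_kx_k\|\le\nu_k/2. \tag{17}$$

This holds for $k=0$, since $\eta<1$. Assume it for $k$ and drop that index. Put

$$r=1-\rho(\nu),\qquad H(z)=F(z)+\nu z+\lambda(z-x).$$

By Lemma 2, $\|x\|\le r$. Note that $\nu+\lambda-\phi'(r)=\Lambda$.

*Step 1. $H$ has a zero near $x$.* Consider the map

$$y\mapsto\frac{by-F(y)+\lambda x}{b+\nu+\lambda}.$$

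It sends $\bar U(0,r)$ into itself, by Lemma 1(a) and because $\phi(r)=\nu(r-\frac12)\le\nu r$. Its Lipschitz constant there is at most $(b+\phi'(r))/(b+\nu+\lambda)<1$. Its fixed point $y$ satisfies $H(y)=0$. By Lemma 1(b), (17) and (8),

$$\|x-y\|\le s:=\frac\nu{2\Lambda}\le\frac\nu{2\sigma}\le\rho.$$

Hence $x\in\bar U(y,s)\subset\bar U(0,1)$.

*Step 2. The inner iteration contracts.* For $z\in\bar U(y,s)$, condition (13) gives

$$\|A-F'(z)\|\le\delta_k+\kappa(\nu/\Lambda)^p\le\Lambda/6+\Lambda/6=\Lambda/3.$$

Lemma 1(b) gives $\|H'(y)^{-1}\|\le1/\Lambda$. So $L=A+(\nu+\lambda)I$ is invertible and $\|L^{-1}\|\le3/(2\Lambda)$. We have the identities

$$z_{i+1}-y=L^{-1}\int_0^1\big[A-F'(y+\tau(z_i-y))\big](z_i-y)\,d\tau,$$

$$H(z_{i+1})=\int_0^1\big[A-F'(z_i+\tau(z_{i+1}-z_i))\big]L^{-1}H(z_i)\,d\tau.$$

The first shows inductively that $\|z_i-y\|\le2^{-i}s$. The second then gives $\|H(z_i)\|\le2^{-i}\nu/2$.

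*Step 3. The parameter $\nu$ can be reduced.* Let $z=x_{k+1}$ and $\vartheta=\sigma/(6\Lambda)$. Since $2^{1-N_k}\le3\vartheta$ and $\lambda/\Lambda=1-6\vartheta$,

$$\|F(z)+\nu z\|\le\|H(z)\|+\lambda\|z-x\|\le\frac\nu2\Big(\frac\lambda\Lambda+2^{1-N_k}\Big)\le\frac\nu2(1-3\vartheta).$$

As $\|z\|\le1$, replacing $\nu$ by $\nu_{k+1}=(1-\vartheta)\nu$ on the left adds at most $\vartheta\nu$. The result is at most $\nu_{k+1}/2$, which proves (17) for $k+1$.

*Step 4. The estimates.* By (8), $\sigma/\Lambda\ge\sqrt p\,\varepsilon_k/(2(\lambda+\varepsilon_k))$. Together with $(1-\vartheta)^{-1/2}\ge1+\vartheta/2$, this gives the first part of (15). The second follows from (8) and

$$\|x_{k+1}-x_k\|\le2s=\frac{6(\nu_k-\nu_{k+1})}\sigma\le\frac{12\varepsilon_k(\varepsilon_k-\varepsilon_{k+1})}\sigma.$$

Finally, (16) follows from (17), Lemma 2, (8) and (15). ∎

## 3 ERROR ANALYSIS AND APPLICATIONS

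In this section we take equality in (13). The letter $C$ denotes positive constants that depend only on $p$, $\kappa$ and $\delta$. Put

$$q=\frac{2p}{1+p},\qquad\beta=\frac1{1-q}=\frac{1+p}{1-p},\qquad s_j=1+p+\dots+p^j.$$

**PROPOSITION 2.** *Let the problem be admissible.*

*(a) After $M\ge1$ consecutive stages with $\delta_k=\Delta$, we have $\varepsilon\le C\max(\Delta/M,M^{-\beta})$.*

*(b) If $A_k=F'(x_k)$ and $\delta_k=0$ for all $k$, then $\|x_k-x^*\|\le Ck^{-\beta}$. Suppose also that $\mu>0$ and $\bar U(0,1+\mu)\subset D$. Then, for $k\ge C\mu^{-1/\beta}$, Newton's method started at $x_k$ converges to $x^*$ with order at least $1+p$.*

PROOF: (a) Let $y_k=1/\varepsilon_k\ge1/\sqrt2$. By (15),

$$y_{k+1}\ge y_k+\frac1{C\max(\Delta,y_k^{-q})}.$$

When the maximum is $\Delta$, the number $y_k$ increases by at least $1/(C\Delta)$. Otherwise $y_{k+1}\ge y_k(1+y_k^{q-1}/C)$, and $y_k^{1-q}$ increases by at least a fixed positive amount, because $y_k^{q-1}$ is bounded. One of the two cases occurs at least $M/2$ times.

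(b) The first claim follows from (a) and (16). By (a), $\varepsilon_k\le\mu$ after $C\mu^{-1/\beta}$ stages. Once $\varepsilon_k\le2^{-i}\mu$, the bound $\sigma_k\ge\mu$ gives $\Lambda_k/\sigma_k\le1+C2^{-iq}\mu^{-1/\beta}$. So a further $C(1+2^{-iq}\mu^{-1/\beta})$ stages halve $\varepsilon_k$.

After $C(1+\log(1/\mu))$ halvings, hence after $C\mu^{-1/\beta}$ stages in all, we have $\|x_k-x^*\|\le(\mu/(4\kappa))^{1/p}\le\mu$. Now apply (11) repeatedly with $\delta'=0$, $y=x$ and $r=\|x-x^*\|$. ∎

To measure efficiency we count values of $F$ and of $F'$ separately. Linear algebra is not counted.

**DEFINITION 4.** An *$(N,J)$-method* is a deterministic rule that knows the space and the constants in (5), evaluates $F$ at most $N$ times and $F'$ at most $J$ times at adaptively chosen points of $\bar U(0,1)$, and returns a point $\hat x$. For fixed $p,\kappa,\delta$, let $\mathcal E(N,J)$ be the infimum over these methods of the supremum of $\|\hat x-x^*\|$ over all Banach spaces and all admissible problems.

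**THEOREM 3.** *Let $N\ge2$, $0\le J\le N$ and $\Phi(N,J)=[N(J+1)^p]^{-s_J}$.*

*(a) The shifted iteration yields*

$$\mathcal E(N,J)\le C(\log N)^{2/(1-p)}\,\Phi(N,J).$$

*(b) There is an absolute constant $\kappa_0$ such that, if $\kappa\ge\kappa_0$, then*

$$\mathcal E(N,J)\ge162^{-1/(1-p)}\,\Phi(N,J).$$

*(c) For every $\kappa\ge1$, including the case $c=c_0$, we have $\mathcal E(N,J)\ge N^{-\beta}/C$. For $J=N$ this matches (a) up to the logarithmic factor.*

PROOF OF (a): We may suppose $N$ large, since $\hat x=0$ has error at most $1$. We stop as soon as $\varepsilon_k\le N^{-\beta}$, which suffices because $N^{-\beta}\le C\Phi(N,J)$. The shifts chosen below are bounded by $C$. So, by (8), every stage before stopping uses at most $C_1\log N$ values of $F$. Put

$$n_0=\Big\lceil\frac{\log\log N}{\log(1/p)}\Big\rceil,\qquad n=\min(J,n_0),$$

$$P=\max(1,\lfloor J/n_0\rfloor),\qquad M=\Big\lfloor\frac N{C_1(n_0+1)\log N}\Big\rfloor.$$

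We run phases $0,\dots,n$ of $M$ stages each, and write $a_i$ for the value of $\varepsilon$ after phase $i$.

Phase $0$ uses $A_k=bI$ and $\delta_k=b$. By Proposition 2(a), $a_0\le C/M$.

In phase $i\ge1$ we evaluate $F'(x_k)$ at the first stage. We evaluate it again whenever $\varepsilon_k$ has fallen by at least $a_{i-1}/P$ since the last evaluation, and we take $A_k$ to be the latest derivative. This uses at most $P$ derivatives in each phase, and $nP\le J$. By (15) we may take $\delta_k=\kappa(24a_{i-1}/(\sqrt p\,P))^p$. Hence

$$a_i\le C\max\Big(\frac{a_{i-1}^p}{MP^p},\,M^{-\beta}\Big).$$

Let $W=N(J+1)^p/\log^2N\ge1$. Since $p<1$, $J\le N$ and $n_0\le C\log\log N$, both $MP^p$ and $M^{1+p}$ are at least $W/C$. Therefore

$$a_0\le\frac{C(J+1)^p}W,\qquad a_i\le C\max\Big(\frac{a_{i-1}^p}W,\,W^{-1/(1-p)}\Big).$$

With $C\ge1$ fixed, induction gives $a_i\le C^{s_i}(J+1)^{p^{i+1}}W^{-s_i}$.

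Either $n=J$, or $p^n\log N\le1$. In both cases $(J+1)^{p^{n+1}}$ and $W^{s_J-s_n}$ are bounded. So $a_n\le CW^{-s_J}$, and (16) completes the proof. ∎

For the lower bounds we take $h=1$, $\eta=p/(1+p)$, $D=\bar U(0,1)$ and $F=I-G$. It is enough that

$$\|G(0)\|\le\eta,\qquad\|G'(x)\|\le\|x\|^p,\qquad\|G'(x)-G'(y)\|\le\kappa\|x-y\|^p\quad\text{on }D, \tag{18}$$

since (5) then holds for every $b\ge1$.

Put $Q=2N+1$. We may assume that the method queries points $x^{(1)},\dots,x^{(Q-1)}$ and receives $F$ at each of them. At no more than $J$ of them, the *derivative queries*, it also receives $F'$. We write $x^{(Q)}=\hat x$.

PROOF OF (b):

*Step 1. An auxiliary function.* For $w>0$, let $\Gamma_w(a,y)$ be the mean of

$$(a',y')\mapsto\operatorname{sgn}(y')\min\big(|y'|,(a'-w)_+\big)$$

over the square $|a'-a|\le w$, $|y'-y|\le w$. The integrand is $1$-Lipschitz for the maximum norm, and so is $\Gamma_w$. The gradient of $\Gamma_w$ is the mean of the gradient of the integrand. Comparing two squares shows that $\nabla\Gamma_w$ is $(2/w)$-Lipschitz from the maximum norm to its dual.

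The integrand is odd in $y'$ and vanishes for $a'\le w$. Hence

$$\Gamma_w(a,0)=0,\qquad\nabla\Gamma_w(0,0)=0. \tag{19}$$

If $0\le y\le a-3w$, the integrand equals $y'$ on the square. Since $\Gamma_w$ is nondecreasing in $y$,

$$\Gamma_w(a,y)\ge\min(y,a-3w)\qquad(y\ge0,\ a\ge3w). \tag{20}$$

*Step 2. A family of admissible problems.* Let $E$ consist of the points $x=(t,(z_{kj}))$, where $t\in\mathbb R$ and $z_{kj}\in\mathbb R^{Q+1}$ for $1\le k\le Q$, $0\le j\le J$. The norm is the maximum of $|t|$ and the Euclidean norms $|z_{kj}|$.

Let $S(v)=v/(1+2|v|)$. Then $\|S'(v)\|=1-2|S(v)|$, and $S'$ is Lipschitz with an absolute constant. Define

$$G(x)=\big(\eta+\psi(t),\ (t^2S(V_{kj}(x)))_{k,j}\big),$$

where each $V_{kj}:E\to\mathbb R^{Q+1}$ is $1$-Lipschitz and $V_{kj}'$ is $p$-Hölder continuous with constant $2$. On $D$, the derivative of a block has norm at most

$$t^2(1-2|S|)+2|t|\,|S|\le|t|\le\|x\|^p.$$

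By the product and chain rules, $G'$ has an absolute $p$-Hölder constant $\kappa_0$ on $D$. Also $\|G(0)\|=\eta$. Thus (18) holds for $\kappa\ge\kappa_0$.

*Step 3. The choice of $V_{kj}$.* Define decreasing sequences by

$$a_0=1,\qquad w_j=\frac{a_j}{3(J+2)},\qquad\theta_j=w_j^p,\qquad a_{j+1}=\frac{\theta_j}{9Q}.$$

Let $j_k$ be the number of derivative queries among $x^{(1)},\dots,x^{(k-1)}$. Let $i_k$ be the index of the last of them, or $0$ if there is none.

Once $x^{(k)}$ is known, choose a unit vector $v_k$ orthogonal to the $(k,j_k)$ blocks of $x^{(1)},\dots,x^{(k)}$. Put $\ell_k(x)=\langle v_k,z_{k,j_k}\rangle$ and $\ell_0\equiv1$. Set

$$V_{kj}(x)=(1-\theta_j)z_{kj}+\begin{cases}\theta_j\,\Gamma_{w_j}(\ell_{i_k}(x),\ell_{k-1}(x))\,v_k,&j=j_k,\\0,&j\ne j_k.\end{cases}$$

These maps are $1$-Lipschitz. At points a distance $d$ apart, their derivatives differ by at most $2\theta_j\min(1,d/w_j)\le2d^p$, as Step 2 requires.

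The construction is consistent. If $k>n$, then $\ell_{k-1}(x^{(n)})=0$. If moreover $x^{(n)}$ is a derivative query, then $i_k\ge n$, so $\ell_{i_k}(x^{(n)})=0$ as well. By (19), the $\Gamma$-terms with $k>n$ do not affect the answer at $x^{(n)}$. That answer can therefore be given before those terms are chosen.

*Step 4. The solution.* At $x^*$ we have $t=1$ and $z_{kj}=S(V_{kj}(x^*))$.

Let $0<\theta\le1$, $\gamma>0$ and $|v|=1$. The map $z\mapsto S((1-\theta)z+\theta\gamma v)$ is a contraction that preserves the segment $[0,\gamma v]$. Its fixed point is thus $yv$ with $y>0$. By convexity,

$$\frac1y=2+\frac1{(1-\theta)y+\theta\gamma}\le2+\frac{1-\theta}y+\frac\theta\gamma,\qquad\text{so}\qquad\frac1y\le\frac1\gamma+\frac2\theta. \tag{21}$$

Put $y_k=\ell_k(x^*)$ and $\Theta=(J+2)/(J+1)$. We claim that, for $1\le k\le Q$,

$$0<\frac1{y_k}\le\Theta^{j_k+1}\Big(1+\frac{2k}{\theta_{j_k}}\Big). \tag{22}$$

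Since $\Theta^{J+1}<3$, inequality (22) implies $y_k\ge a_{j_k+1}$.

Assume (22) for indices below $k$, and write $i=i_k$, $j=j_k$. Either $i=j=0$ and $y_i=1$, or $j_i=j-1$. In both cases $y_i\ge a_j$, and so $y_i-3w_j\ge y_i/\Theta$. By (20) and the induction hypothesis, $\gamma=\Gamma_{w_j}(y_i,y_{k-1})$ is positive and

$$\frac1\gamma\le\max\Big(\frac1{y_{k-1}},\frac\Theta{y_i}\Big)\le\Theta^{j+1}\Big(1+\frac{2(k-1)}{\theta_j}\Big).$$

Now (21) proves (22).

Finally $\ell_Q(\hat x)=0$. Therefore

$$\|\hat x-x^*\|\ge y_Q\ge a_{J+1}=\big[9Q(3(J+2))^p\big]^{-s_J}\ge\big[162N(J+1)^p\big]^{-s_J}.\qquad∎$$

PROOF OF (c):

*Step 1. A family with $\kappa=1$.* Let $E=\ell^\infty$. In this proof subscripts on $x$ and $y$ denote the coordinates $0,1,2,\dots$. Let $i_0=0,i_1,\dots,i_Q$ be distinct indices, let $0<\zeta<1$, and put $\chi(t)=(t-\frac12)_+^2$. Define $G_0\equiv0$,

$$G_{i_k}(x)=\eta+\psi(x_{i_k})-\theta\,\chi(x_{i_k})\,\psi(x_{i_k}-x_{i_{k-1}}-\zeta)\qquad(1\le k\le Q),$$

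and $G_i(x)=\eta+\psi(x_i)$ for all other $i$.

We check (18) with $\kappa=1$ for a small $\theta>0$ depending only on $p$. Since $\|G(0)\|=\eta$ and $G'(0)=0$, only the Hölder condition for the coordinates $i=i_k$ needs proof.

The two possibly nonzero entries of $\nabla G_i$ are $\psi'(x_i)-A(x)-B(x)$ and $B(x)$. Here $A=\theta\chi'\psi$ and $B=\theta\chi\psi'$, with the arguments displayed above. The functions $A$ and $B$ are nonnegative and vanish for $x_i\le\frac12$. Their bounds and Hölder constants on $D$ are $O(\theta)$, uniformly in $\zeta$. Let $x,y\in D$ with $x_i\ge y_i$.

- If $x_i\le\frac12$, the condition follows from the one for $\psi'$.
- If $x_i>\frac12$ and $y_i\le\frac14$, then $\psi'(x_i)-\psi'(y_i)\ge2^{-p}-4^{-p}\ge A(x)+B(x)$ for small $\theta$. Hence
$$\|\nabla G_i(x)-\nabla G_i(y)\|_1=\psi'(x_i)-\psi'(y_i)-A(x)\le\|x-y\|^p.$$
- If $y_i\ge\frac14$, then $x_i^p-y_i^p\le\omega(x_i-y_i)^p$ with $\omega=\omega(p)<1$. Indeed, the quotient is less than $1$ and extends continuously by zero to the diagonal of this compact range. The terms $A$ and $B$ add $O(\theta)\|x-y\|^p$, which is at most $(1-\omega)\|x-y\|^p$ for small $\theta$.

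*Step 2. The choice of indices.* Let $I_0=\{1,2,\dots\}$. Once $x^{(k)}$ is known, choose an infinite set $I_k\subset I_{k-1}\setminus\{i_{k-1}\}$ on which its coordinates differ by at most $\zeta$. Then choose $i_k\in I_k$.

If $k>n$, both $i_k$ and $i_{k-1}$ belong to $I_n$. So the last term of $G_{i_k}$ vanishes at $x^{(n)}$, together with its derivative. The answers are therefore consistent.

*Step 3. The solution.* We have $x_i^*=1$ outside $\{i_0,\dots,i_Q\}$. Put $d_k=1-x^*_{i_k}\ge0$, so that $d_0=1$. If $d_k\le\frac14$, the equation for coordinate $i_k$ gives

$$\frac\theta{16}\,\psi(d_{k-1}-d_k-\zeta)\le g(d_k)\le\frac{d_k^2}2.$$

Since $2/(1+p)=1+1/\beta$, it follows that $d_{k-1}\le d_k+\zeta+C_2d_k^{1+1/\beta}$, with $C_2=C_2(p)$.

Let $r_k=a(k+1)^{-\beta}$, where $0<a\le\frac14$ and $C_2a^{1/\beta}\le\beta/2$. Fix in advance

$$\zeta=\tfrac12\min\big(r_Q,\ a\beta(Q+1)^{-\beta-1}\big).$$

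For $1\le k\le Q$ we then have

$$r_{k-1}-r_k\ge a\beta(k+1)^{-\beta-1}\ge\zeta+C_2r_k^{1+1/\beta}.$$

So $d_k<r_k$ implies $d_{k-1}<r_{k-1}$. As $d_0>r_0$, we conclude that $d_Q\ge r_Q$.

On $I_Q$ the coordinates of $\hat x$ differ by at most $\zeta$, while $x^*$ takes both values $1$ and $1-d_Q$. Thus

$$\|\hat x-x^*\|\ge(r_Q-\zeta)/2\ge r_Q/4\ge N^{-\beta}/C.$$

The last assertion of (c) holds because $\Phi(N,N)\le CN^{-\beta}$. ∎

**EXAMPLE.** For $\gamma>0$ consider the boundary value problem

$$x''+x_+^{3/2}+\gamma=0,\qquad x(0)=x(1)=0,$$

a forced version of the equation treated in [2]. On $C[0,1]$ put $F(x)=x-K(x_+^{3/2}+\gamma)$, where $K$ is the Green operator of $-d^2/dt^2$ and has norm $1/8$. With $x_0=0$ and $L_0=I$ we may take

$$p=\tfrac12,\qquad\delta=0,\qquad\alpha=\gamma/8,\qquad c=c_0=3/16.$$

The problem is admissible for $\gamma\le2048/27$. By Proposition 1, these constants alone cannot guarantee the convergence of Newton's method near the upper end of that range. Theorem 2 applies throughout it. Uniformly in this range, and up to logarithms, Theorem 3(a) guarantees the errors $N^{-3/2}$, $N^{-7/4}$ and $N^{-3}$ with one, two and $N$ evaluations of the derivative, respectively. The corresponding guarantee of Lemma 1(c) is of order $N^{-1}$.
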